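# On the Sample Complexity of Sum-Product Networks with Nonparametric Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A Sum-Product Network (SPN) builds a high-dimensional distribution from low-dimensional leaves by taking mixtures and products. Aden-Ali and Ashtiani (2020) bounded the sample complexity of tree structured SPNs over any compressible class of leaves. They describe each leaf to accuracy $\epsilon/3n$, where $n$ is the number of variables. For nonparametric leaves this costs a power of $n$.

We determine how much of that cost is necessary, separately for every network. To each structure $S$, whether a tree or a directed acyclic graph, we attach the value $\kappa_\gamma(S)$ of an explicit convex program. With $\beta$-Hölder leaves in dimension $d$, the sample complexity in total variation is $\Theta(\kappa_{d/\beta}(S)\,\epsilon^{-2-d/\beta})$. With log-concave leaves in dimension $d\ge3$, it is $\Theta(\kappa_{(d-1)/2}(S)\,\epsilon^{-2-d/2})$. Both statements hold up to an additive parametric term, with constants independent of $S$.

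Consequently the accuracy $\epsilon/3n$ is optimal in general, although it is polynomially wasteful for log-concave leaves. Two trees of the same size, depth and dimension can also have polynomially different sample complexities.

## 1 Introduction

A Sum-Product Network (SPN) (Darwiche, 2003; Poon and Domingos, 2011) is a probabilistic model defined by a rooted directed acyclic graph (DAG). Each leaf holds a distribution on a few variables. Sum nodes mix their children, and product nodes join children on disjoint variables. When no parametric family suits the data, the leaves are estimated nonparametrically (Molina et al., 2018).

Aden-Ali and Ashtiani (2020) asked how the sample complexity of an SPN depends on its graph and on the difficulty of a single leaf. Their central result, Theorem 17 of that paper, turns a compression scheme for the leaves into one for a tree structured SPN on $n$ variables. It encodes each of the $e$ leaves to Total Variation (TV) accuracy $\epsilon/3n$. For Gaussian leaves, the division by $n$ costs only a logarithm. If describing a leaf to accuracy $\epsilon$ takes $\epsilon^{-\alpha}$ bits, the resulting sample bound is

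$$\widetilde O\left(\frac{e\,n^{\alpha}}{\epsilon^{2+\alpha}}\right). \tag{1}$$

They left open both the extension to DAGs and lower bounds for networks of arbitrary depth.

There are two reasons to expect slack in (1). Errors in independent coordinates often add in quadrature, which suggests that accuracy $\epsilon/\sqrt n$ should suffice. Also, leaves in different parts of the graph need not be equally accurate.

We settle both points for Hölder and log-concave leaves. For Hölder leaves the errors add linearly, and (1) is attained. For log-concave leaves in dimension $d\ge3$, the correct substitute for $n$ in (1) is $n^{1-1/d}$, which lies strictly between the two guesses. In both cases the graph enters through one number, the cost of the best division of an error budget among the leaves. The dual of this allocation problem supplies mixing weights that give a matching lower bound on every graph.

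### 1.1 Notation

We write $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Both are subadditive over products of densities, and $\mathrm{TV}\le H$. For $A\subset\mathbb R^d$, $|A|$ is its volume. The *entropy* of a finite set is the logarithm of its cardinality. The letter $e$ always counts leaves.

The positive constants $c,C$, and those implicit in $\asymp$, $O$ and $\Theta$, depend only on the class of leaves. They never depend on the network or on $\epsilon$.

## 2 The Distribution Learning Framework

**Definition 1 (sample complexity).** For a class $\mathcal D$ of densities, $m(\mathcal D,\epsilon)$ is the least $m$ for which some learner has the following guarantee. Given $m$ independent samples from any $F\in\mathcal D$, it returns $\hat F$ with $\mathrm{TV}(F,\hat F)\le\epsilon$ with probability at least $2/3$.

The output need not belong to $\mathcal D$. Requiring this changes $\epsilon$ by only a constant factor. We use the standard result on selection from a finite list.

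**Theorem 2 (Devroye and Lugosi, 2001, Chapter 6).** *Given densities $F_1,\dots,F_M$ and $O(\log(2M)/\epsilon^2)$ samples from $F$, one can select, with probability at least $9/10$, an index $j$ with $\mathrm{TV}(F,F_j)\le3\min_i\mathrm{TV}(F,F_i)+\epsilon$.*

## 3 Main Results

On a tree, our invariant is computed from the leaves upward. For $\gamma>0$, set

$$\kappa_\gamma(\text{leaf})=1,\qquad \kappa_\gamma(\text{sum})=\sum_{u}\kappa_\gamma(u),\qquad \kappa_\gamma(\text{product})=\Big(\sum_u\kappa_\gamma(u)^{\frac1{1+\gamma}}\Big)^{1+\gamma}, \tag{2}$$

where $u$ ranges over the children. Section 4 extends the definition to DAGs. The value always lies between $e$ and $e(n/d)^\gamma$, and mixtures of products attain the upper end.

**Theorem 3 (Informal).** *For every structure $S$, the sample complexity of SPNs with $d$-dimensional $\beta$-Hölder leaves is, up to an additive parametric term,*
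$$\Theta\left(\frac{\kappa_{d/\beta}(S)}{\epsilon^{2+d/\beta}}\right).$$

**Remark 4 (Tightness of the compression theorem).** The accuracy $\epsilon/3n$ in the theorem of Aden-Ali and Ashtiani cannot be replaced by $\epsilon/a_n$ for any $a_n=o(n)$. Hölder densities on a fixed cube can be compressed with $O(\epsilon^{-d/\beta})$ bits and no sample points. Such a replacement, followed by Theorem 2, would learn their products with $o(n^{1+d/\beta})$ samples at fixed accuracy. Corollary 10 rules this out.

**Theorem 5 (Informal).** *Let $\gamma=\max\{1/4,(d-1)/2\}$. For every structure $S$, the sample complexity of SPNs with $d$-dimensional log-concave leaves is*
$$\Theta\left(\frac{\kappa_\gamma(S)}{\epsilon^{2+d/2}}\right),$$
*up to the same additive term and, when $d=2$, a factor $\log^{3/2}n$.*

**Remark 6 (The rate for one leaf is not enough).** A single $2$-Hölder leaf and a single log-concave leaf both need $\Theta(\epsilon^{-2-d/2})$ samples. For $d\ge3$, the sample complexities of their products differ by a factor $\Theta(\sqrt n)$. Thus the graph and the TV sample complexity of one leaf do not determine the sample complexity of the network.

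## 4 Sum-Product Networks

### 4.1 Structures and Induced Trees

**Definition 7 (structure).** A structure $S$ is a finite DAG, with all nodes reachable from a root, in which every node has a scope contained in $\{1,\dots,n\}$.

- The root has full scope, and each leaf has a scope of size $d$.
- Each internal node has at least two children and is a sum or a product.
- The children of a sum node have the same scope as that node.
- The scopes of the children of a product node partition its scope.

Let $e$ be the number of leaves, $k$ the number of edges leaving sum nodes, and $r=n/d$. For a class $\mathcal F$ of densities on $\mathbb R^d$, the class $S(\mathcal F)$ consists of the densities obtained by choosing some $f_i\in\mathcal F$ at each leaf $i$ and mixing weights at each sum node.

An *induced tree* is formed by starting at the root and following all children of each product node and one child of each sum node (see Zhao et al., 2016). No node is reached twice, because two paths to it would separate at a product node, whose children have disjoint scopes. The leaves that are reached form an *active set*. Their scopes partition the variables, so there are exactly $r$ of them. Every leaf belongs to some active set.

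Choosing children independently according to the mixing weights gives a random active set $T$. The density of the network is

$$F(x)=\mathbb E_T\prod_{i\in T}f_i(x_{(i)}), \tag{3}$$

where $x_{(i)}$ is the restriction of $x$ to the scope of leaf $i$. We write $W_i=\Pr[i\in T]$.

### 4.2 Error Budgets

**Definition 8 (budget).** A budget for $S$ is a vector $\lambda\in(0,1]^e$ such that $\sum_{i\in T}\lambda_i\le1$ for every active set $T$. For $\gamma>0$, define
$$\kappa_\gamma(S)=\min_{\lambda\text{ a budget}}\ \sum_{i=1}^e\lambda_i^{-\gamma}.$$

The scheme of Aden-Ali and Ashtiani corresponds to the uniform budget.

**Proposition 9.** *We have $e\le\kappa_\gamma(S)\le er^\gamma$. On trees, $\kappa_\gamma$ satisfies (2).*

*Proof.* The two bounds hold because $\lambda_i\le1$ and because $\lambda_i=1/r$ is a budget. At a sum node of a tree, the children give independent minimization problems. At a product node, the children receive shares $a_u$ with $\sum_u a_u=1$, at total cost $\sum_u\kappa_\gamma(u)a_u^{-\gamma}$. This is minimized by $a_u\propto\kappa_\gamma(u)^{1/(1+\gamma)}$. ∎

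For example, consider a product of $r$ sum nodes whose children are leaves, where $e\ge2r^{1+\gamma}$ is a multiple of $r$. If the leaves are divided equally, then $\kappa_\gamma=er^\gamma$. If all but one of the sum nodes have two leaves, then $\kappa_\gamma\le3^{1+\gamma}e$. These two trees have the same depth, dimension and numbers of leaves, nodes and weights.

### 4.3 Main Results: Formal

Fix $\beta>0$ and let $j=\lceil\beta\rceil-1$. The Hölder norm $\|f\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order at most $j$ and the $(\beta-j)$-Hölder constants of those of order $j$. Fix $L\ge L_0(d,\beta)$, where the constant $L_0$ is specified in Section 7.1.

Let $\mathcal H$ be the class of densities on $\mathbb R^d$ with $\|f\|_{C^\beta}\le L$ that are supported in some translate of $[0,1]^d$. Let $\mathcal L$ be the class of all log-concave densities on $\mathbb R^d$. The parametric term is
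$$R(S,\epsilon)=\frac{(e+k)\log((e+k)/\epsilon)}{\epsilon^2}.$$

**Theorem 3.** *For every structure $S$ and every $0<\epsilon\le c$,*
$$c\,\frac{\kappa_{d/\beta}(S)}{\epsilon^{2+d/\beta}}\ \le\ m(S(\mathcal H),\epsilon)\ \le\ C\,\frac{\kappa_{d/\beta}(S)}{\epsilon^{2+d/\beta}}+C\,R(S,\epsilon).$$

**Theorem 5.** *Let $\gamma=\max\{1/4,(d-1)/2\}$. If $d\ne2$, then for every structure $S$ and every $0<\epsilon\le c$,*
$$c\,\frac{\kappa_\gamma(S)}{\epsilon^{2+d/2}}\ \le\ m(S(\mathcal L),\epsilon)\ \le\ C\,\frac{\kappa_\gamma(S)}{\epsilon^{2+d/2}}+C\,R(S,\epsilon).$$
*If $d=2$, the same holds with the first term of the upper bound multiplied by $\log^{3/2}n$.*

For a tree, $k\le2e\le2\kappa_\gamma(S)$. The term $R$ then costs at most a factor $O(\log2e)$, and it is absorbed once $1/\epsilon$ exceeds a fixed power of $\log 2e$. For any DAG, it is of lower order as $\epsilon\to0$.

For mixtures of products on a fixed cube, known as multi-view models, no additive term is needed.

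**Corollary 10.** *Let $1\le q\le2^r$. Let $\mathcal D$ consist of the mixtures of $q$ products of $r$ densities on $[0,1]^d$, each of Hölder norm at most $L$ on that cube. For $0<\epsilon\le c$,*
$$m(\mathcal D,\epsilon)=\Theta\left(\frac{q\,r^{1+d/\beta}}{\epsilon^{2+d/\beta}}\right).$$

These results are proved in Section 7.

## 5 Lower Bounds for SPNs

This section shows that suitable hard families for one leaf give hard families for every structure.

**Definition 11 (rich class).** Let $\alpha,\gamma>0$. A translation-invariant class $\mathcal F$ is $(\alpha,\gamma)$-rich if the following holds for all $\lambda,\theta\in(0,1]$. There are a density $g$ of bounded support and $K\asymp\lambda^{-\gamma}\theta^{-\alpha}$ functions $\phi_j:\mathbb R^d\to[-1,1]$ with disjoint supports such that
$$\int g\phi_j=0,\qquad\int g\phi_j^2\asymp\frac\lambda K,\qquad g\Big(1+\theta\sum_j\sigma_j\phi_j\Big)\in\mathcal F\quad\text{for all }\sigma\in\{\pm1\}^K.$$

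**Theorem 12.** *If $\mathcal F$ is $(\alpha,\gamma)$-rich, then $m(S(\mathcal F),\epsilon)\ge c\,\kappa_\gamma(S)\,\epsilon^{-2-\alpha}$ for every $S$ and every $0<\epsilon\le c$.*

### 5.1 Overview of the Technique

We hide about $\lambda_i^{-\gamma}\epsilon^{-\alpha}$ signs in leaf $i$, where $\lambda$ is an optimal budget. In a deep graph, two things could go wrong. A leaf might be active so rarely that its signs do not matter. Alternatively, many strongly perturbed leaves might be active together, so that a sample reveals too much.

The budget constraint prevents the second problem. Duality gives mixing weights under which all signs matter equally, which prevents the first.

### 5.2 Results

**Lemma 13 (balanced weights).** *For every $S$ and $\gamma>0$, there are mixing weights and an optimal budget $\lambda$ such that*
$$W_i\lambda_i=\lambda_i^{-\gamma}/\kappa_\gamma(S)\qquad\text{for every leaf }i.$$

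*Proof.* We first show that the leaf marginals of any distribution on induced trees can be realized by mixing weights. Let $p_v$ and $p_{vu}$ be the probabilities that the tree contains node $v$ and edge $vu$. At sum nodes set $w_{vu}=p_{vu}/p_v$, with arbitrary weights if $p_v=0$. At product nodes set $w_{vu}=1$.

A node is reached through at most one parent. Hence, under both the given distribution and these weights, the node probabilities satisfy $p_{\rm root}=1$ and $p_u=\sum_vp_vw_{vu}$. They therefore coincide. The attainable vectors $W$ thus form the convex hull of the indicator vectors $\mathbf 1_T$ of active sets.

Put $\rho=\gamma/(1+\gamma)$. Let $W$ maximize $\sum_iW_i^\rho$ over this polytope, and call the maximum $\Phi$. Every $W_i$ is positive. Otherwise, a step of size $s$ toward an active set containing $i$ would gain $s^\rho$ and lose at most $s\Phi$. Optimality in the direction of $\mathbf 1_T$ gives
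$$\sum_{i\in T}W_i^{\rho-1}\le\Phi.$$
So $\lambda_i=W_i^{\rho-1}/\Phi$ is a budget. It satisfies $\lambda_i^{-\gamma}=\Phi^\gamma W_i^\rho$, and hence
$$\sum_i\lambda_i^{-\gamma}=\Phi^{1+\gamma},\qquad W_i\lambda_i=\lambda_i^{-\gamma}/\Phi^{1+\gamma}.$$

Any budget $\mu$ satisfies $\sum_iW_i\mu_i=\mathbb E\sum_{i\in T}\mu_i\le1$. By Hölder's inequality,
$$\Phi=\sum_i(W_i\mu_i)^\rho\mu_i^{-\rho}\le\Big(\sum_i\mu_i^{-\gamma}\Big)^{1/(1+\gamma)}.$$
Thus $\lambda$ is optimal and $\kappa_\gamma(S)=\Phi^{1+\gamma}$. ∎

*Proof of Theorem 12.* Take the weights and budget of Lemma 13, write $\kappa=\kappa_\gamma(S)$, and let $\theta\in(0,1]$.

*Construction.* At leaf $i$, use the family $(g_i,\phi_{i1},\dots,\phi_{iK_i})$ of Definition 11 with parameters $(\lambda_i,\theta)$. Translate it into $I_i^d$, where $I_1,\dots,I_e$ are disjoint intervals. The active set $T$ is then a function of the sample $x$. This is the only use of translation invariance.

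The total number of signs is $N=\sum_iK_i\asymp\kappa\theta^{-\alpha}$. By Lemma 13, for every $i$ and $j$,

$$W_i\int g_i\phi_{ij}^2\asymp\frac{W_i\lambda_i}{K_i}=\frac{\lambda_i^{-\gamma}}{\kappa K_i}\asymp\frac1N. \tag{4}$$

For $\sigma\in\{\pm1\}^N$, let $F_\sigma\in S(\mathcal F)$ be the resulting density. Let $G$ be the network with the same weights and leaves $g_i$.

*Information.* Since $x$ determines $T$, equation (3) gives
$$\frac{F_\sigma(x)}{G(x)}=\prod_{i\in T}\Big(1+\theta\sum_j\sigma_{ij}\phi_{ij}(x_{(i)})\Big).$$
Under $G$, the factors are independent given $T$. Using $\sum_{i\in T}\lambda_i\le1$, we get

$$\chi^2(F_\sigma\|G)=\mathbb E_T\prod_{i\in T}\Big(1+\theta^2\sum_j\int g_i\phi_{ij}^2\Big)-1\le C\theta^2. \tag{5}$$

*Separation.* Suppose $\sigma$ and $\sigma'$ differ on a set $D$ of at least $N/8$ positions. Define
$$U(x)=\sum_{(i,j)\in D}\mathbf 1[i\in T]\,\sigma_{ij}\phi_{ij}(x_{(i)}).$$
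By (4),
$$\int U\,(F_\sigma-F_{\sigma'})=2\theta\sum_{(i,j)\in D}W_i\int g_i\phi_{ij}^2\ge c\theta.$$

Under $G$ and given $T$, the variable $U$ is a sum of independent centered terms in $[-1,1]$, one for each active leaf. Their total variance $s$ is at most $C\sum_{i\in T}\lambda_i\le C$. The conditional fourth moment is at most $s+3s^2$, so $\mathbb E_GU^4\le C$.

For any $M>0$ we have $|U|\le M+U^2/M$. Cauchy–Schwarz and (5) give
$$c\theta\le2M\,\mathrm{TV}(F_\sigma,F_{\sigma'})+\frac{\sqrt{\mathbb E_GU^4}}{M}\left\|\frac{F_\sigma-F_{\sigma'}}G\right\|_{L^2(G)}\le2M\,\mathrm{TV}(F_\sigma,F_{\sigma'})+\frac{C\theta}M.$$
Taking $M$ to be a large constant shows that $\mathrm{TV}(F_\sigma,F_{\sigma'})\ge c_1\theta$ for a constant $c_1>0$.

*Conclusion.* Set $\theta=3\epsilon/c_1$. For $\epsilon\le c$ we have $\theta\le1$ and $N\ge24$. The Varshamov–Gilbert bound gives at least $2^{N/8}$ sign vectors at pairwise Hamming distance at least $N/8$ (Tsybakov, 2009, Chapter 2). An $\epsilon$-accurate estimate identifies which one was used. Since $\mathrm{KL}\le\chi^2$, Fano's inequality and (5) show that a successful learner with $m$ samples satisfies
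$$\frac23\le\frac{Cm\theta^2+\log2}{(N/8)\log2}.$$
Hence $m\ge cN/\theta^2\asymp\kappa\,\epsilon^{-2-\alpha}$. ∎

## 6 Compressing SPNs

We adapt distribution compression (Ashtiani et al., 2020) so that a leaf may make two kinds of error.

**Definition 14 ($(\lambda,\epsilon)$-close).** A density $\hat f$ is $(\lambda,\epsilon)$-close to $f$ if some density $\tilde f$ satisfies
$$\mathrm{TV}(f,\tilde f)\le\epsilon\lambda\qquad\text{and}\qquad H^2(\tilde f,\hat f)\le\epsilon^2\lambda.$$

**Definition 15 (compression).** A class $\mathcal F$ admits $t(\lambda,\epsilon)$ compression if there is a constant $\tau$ with the following property. For all $\lambda,\epsilon\in(0,1]$, a decoder maps any $\tau$ points to a nonempty list of densities of entropy at most $t(\lambda,\epsilon)$. When the points are drawn independently from any $f\in\mathcal F$, the list contains a density $(\lambda,\epsilon)$-close to $f$ with probability at least $1/2$.

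**Theorem 16.** *Suppose $\mathcal F$ admits $t(\lambda,\epsilon)$ compression. For every structure $S$, every budget $\lambda$ and every $0<\epsilon\le1/2$,*
$$m(S(\mathcal F),13\epsilon)\le\frac C{\epsilon^2}\sum_{i=1}^et(\lambda_i,\epsilon)+C\,R(S,\epsilon).$$

### 6.1 Overview of the Technique

We follow the outline of Aden-Ali and Ashtiani: ignore rarely used leaves, encode the others, and round the weights. We bound the error on each active set separately, which allows DAGs and unequal accuracies.

Both kinds of error are needed for log-concave leaves with $d\ge3$. Using TV alone would give $\kappa_{d/2}$ in place of $\kappa_{(d-1)/2}$. Using Hellinger distance alone would give $\epsilon^{-d-1}$ in place of $\epsilon^{-2-d/2}$.

### 6.2 Results

**Lemma 17.** *Let $\lambda$ be a budget. Suppose $F$ and $\hat F$ have the same structure and weights, and each $\hat f_i$ is $(\lambda_i,\epsilon)$-close to $f_i$. Then $\mathrm{TV}(F,\hat F)\le2\epsilon$.*

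*Proof.* For each active set $T$, subadditivity gives
$$\mathrm{TV}\Big(\prod_{i\in T}f_i,\prod_{i\in T}\hat f_i\Big)\le\sum_{i\in T}\mathrm{TV}(f_i,\tilde f_i)+\Big(\sum_{i\in T}H^2(\tilde f_i,\hat f_i)\Big)^{1/2}\le2\epsilon.$$
Average over $T$ using (3). ∎

*Proof of Theorem 16.* Draw $m_0=\lceil C(e/\epsilon)\log2e\rceil$ samples. For each leaf $i$, run the $(\lambda_i,\epsilon)$ decoder on every $\tau$-tuple of samples, restricted to the scope of $i$. Form all networks whose leaves come from these lists and whose weights, if there are any, are multiples of $1/\lceil k/\epsilon\rceil$. This set of candidates has entropy at most

$$\sum_it(\lambda_i,\epsilon)+e\tau\log m_0+k\log(\lceil k/\epsilon\rceil+1). \tag{6}$$

Call leaf $i$ *negligible* if $W_i<\epsilon/e$ in the true network. By a Chernoff bound, any other leaf is active in at least $\tau\lceil\log_2(20e)\rceil$ samples, except with probability $1/(20e)$. Given the active sets, the restrictions of these samples are independent draws from $f_i$. Split them into disjoint $\tau$-tuples. The decoder fails on all of them with probability at most $1/(20e)$. So, with probability at least $9/10$, every non-negligible leaf has a $(\lambda_i,\epsilon)$-close candidate.

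On this event, turn the true network into a candidate in three steps.

1. Replace the negligible leaves by arbitrary candidates. This costs at most $\epsilon$ in TV, since their probabilities $W_i$ sum to at most $\epsilon$.
2. Replace the remaining leaves by close candidates. This costs at most $2\epsilon$, by Lemma 17.
3. Round the weights, changing each by at most $\epsilon/k$. Coupling the choices at all sum nodes shows that this costs at most $\epsilon$.

Some candidate is therefore within $4\epsilon$ of the truth. Apply Theorem 2 with fresh samples. ∎

## 7 Additional Proofs

Fix a nonzero smooth function $\psi:\mathbb R^d\to[-1,1]$, compactly supported in $(0,1)^d$, whose integral over the first coordinate is identically zero. Below, $a>0$ is a sufficiently small constant.

### 7.1 Proof of Theorem 3

**Lemma 18.** *The class $\mathcal H$ is $(d/\beta,d/\beta)$-rich and admits $C(\lambda\epsilon)^{-d/\beta}$ compression.*

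*Proof.* Fix smooth densities $g_0,g_1$ with disjoint compact supports in $(0,1/2)^d$, and a cube $Q$ on which $g_1\ge1$. Set $L_0=1+\max\{\|g_0\|_{C^\beta},\|g_1\|_{C^\beta}\}$.

Let $g=(1-\lambda)g_0+\lambda g_1$. Divide $Q$ into $K=\lceil(\theta\lambda)^{-1/\beta}\rceil^d$ equal cubes $z_j+[0,h]^d$. On the $j$th cube, put
$$\phi_j(x)=\frac{a\,\psi((x-z_j)/h)}{g_1(x)},$$
and let $\phi_j$ vanish elsewhere. Then $\int g\phi_j=0$ and $\int g\phi_j^2\asymp\lambda h^d\asymp\lambda/K$. The perturbation $\theta g\sum_j\sigma_j\phi_j$ equals $a\theta\lambda\sum_j\sigma_j\psi((x-z_j)/h)$. Its Hölder norm is at most $Ca\theta\lambda h^{-\beta}\le1$. This proves richness.

For compression, a single sample $X$ confines the support to $X+[-1,1]^d$. A Hölder ball on a cube has a supremum-norm $\eta$-net of entropy at most $C\eta^{-d/\beta}$ (Kolmogorov and Tikhomirov, 1959). After doubling the radius, we can cover the densities in this ball by a net of densities. Take $\eta=c\lambda\epsilon$ and $\tilde f=\hat f$. ∎

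Theorem 3 now follows from Theorem 12 and from Theorem 16 with an optimal budget. ∎

*Proof of Corollary 10.* By (2), this structure has $\kappa_{d/\beta}=qr^{1+d/\beta}$.

For the lower bound, assign distinct strings in $\{0,1\}^r$ to the $q$ components. Place the family of Lemma 18 for the $j$th leaf of a component in $(0,1/2)^d$ or $(1/2,1)^d$, according to the $j$th bit of its string. Each sample determines its active set, so the proof of Theorem 12 applies.

For the upper bound, the leaf lists need no sample points, so the middle term of (6) disappears. The last term is $O(qr+q\log(1/\epsilon))$, which is absorbed by $qr^{1+d/\beta}\epsilon^{-d/\beta}$. ∎

### 7.2 Proof of Theorem 5

Here and in the appendix, $\gamma=\max\{1/4,(d-1)/2\}$.

**Lemma 19.** *The class $\mathcal L$ is $(d/2,\gamma)$-rich.*

*Proof. Case $d=1$.* Take $g(x)=\frac35(2-x^2)$ on $[0,1]$ and $K=\lceil\lambda^{-1/4}\theta^{-1/2}\rceil$. On $[0,1]$, set
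$$\phi_j(x)=a\sqrt\lambda\,\psi(Kx-j+1)/g(x).$$
Then $\int g\phi_j=0$ and $\int g\phi_j^2\asymp\lambda/K$. The second derivative of the perturbation is at most $Ca\theta\sqrt\lambda K^2\le1$ in absolute value, while $g''=-6/5$. Each perturbed density is concave on $[0,1]$, and hence log-concave.

*Case $d\ge2$.* We place the perturbations in a layer of thickness $\lambda$ along a paraboloid. Write $x=(y,x_d)$ and introduce the coordinates $z=(u,s)$, where
$$u=y/\sqrt\lambda,\qquad s=|u|^2-x_d/\lambda,\qquad dx=\lambda^{(d+1)/2}\,dz.$$
On the box $Q=[0,1]^{d-1}\times[-2,d]$, let $g=\exp(-s_+^2)/Z$, where $s_+=\max\{s,0\}$. Since $s\le0$ when $x_d\ge d-1$, the normalizing constant satisfies $1\le Z\le d+2$.

The region $z\in[0,\lambda^{-1/2}]^{d-1}\times[1,2]$ corresponds to a subset of $Q$. It contains $K\asymp\lambda^{-(d-1)/2}\theta^{-d/2}$ disjoint cubes $z_j+(0,\sqrt\theta)^d$. Put
$$\phi_j=a\,\psi\big((z-z_j)/\sqrt\theta\big).$$
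On this region $g$ depends only on $s$, so integrating over $u_1$ gives $\int g\phi_j=0$. Also, $\int g\phi_j^2\asymp\lambda^{(d+1)/2}\theta^{d/2}\asymp\lambda/K$.

It remains to check log-concavity. Let $\Gamma(z)=\log(1+\theta\sum_j\sigma_j\phi_j)$. For small $a$, its gradient and Hessian with respect to $z$ have norm at most $1$. Along any straight line in the original coordinates, $\ddot u=0$ and $\ddot s=2|\dot u|^2$. Wherever $s\ge1$, it follows that
$$(s^2-\Gamma)''=2\dot s^2+(2s-\partial_s\Gamma)\,\ddot s-\dot z^{\mathsf T}\nabla^2\Gamma\,\dot z\ \ge\ 2\dot s^2+2|\dot u|^2-|\dot z|^2\ \ge\ 0.$$
Near every point with $s\le1$, the function $\Gamma$ vanishes, and $s_+^2$ is convex in $x$. Therefore $s_+^2-\Gamma$ is convex on $Q$. ∎

Let $\Lambda=\log_2(2/\lambda)$ if $d=2$, and $\Lambda=1$ otherwise. The next lemma is proved in Appendix A.

**Lemma 20.** *The class $\mathcal L$ admits $C\Lambda^{3/2}\lambda^{-\gamma}\epsilon^{-d/2}$ compression.*

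The lower bound of Theorem 5 follows from Lemma 19 and Theorem 12. For the upper bound, start with an optimal budget and replace $\lambda_i$ by $(\lambda_i+1/r)/2$. This is still a budget, its cost is at most $2^\gamma\kappa_\gamma(S)$, and it has $\Lambda\le\log_2(4r)$ at every leaf. Apply Lemma 20 and Theorem 16. ∎

## 8 Previous Work

The closest work is that of Aden-Ali and Ashtiani (2020), which builds on the compression schemes of Ashtiani et al. (2020). Its only lower bound is inherited from Gaussian mixtures. Leland and Choi (2026) study probabilistic circuits over Boolean variables, including DAGs. They prove upper bounds nearly linear in the circuit size. They also prove linear lower bounds for accuracies below a threshold set by the least likely node. We know of no earlier lower bound for general SPN structures with nonparametric leaves.

For multi-view models with Lipschitz factors, Vandermeulen and Ledent (2021) obtain the rate $\widetilde O(m^{-1/3})$ from $m$ samples. Chhor et al. (2024) obtain rates that are optimal up to logarithms in a related low-rank model on two variables. Corollary 10 gives the joint dependence on dimension, number of components and accuracy, up to constants.

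Kur et al. (2019) determined the TV rate for one log-concave density up to logarithms. For mixtures of $q$ such densities, Chan et al. (2014) give $\widetilde O(q\epsilon^{-5/2})$ samples when $d=1$. Ashtiani et al. (2018) give $\widetilde O(q\epsilon^{-(d+9)/2})$ in fixed dimension $d$. For these mixtures, Theorem 5 gives $\widetilde\Theta(q\epsilon^{-(d+4)/2})$.

Several ingredients have earlier sources. Birgé (1986) showed that regions of low density slow down Hellinger estimation of smooth densities. Kim and Samworth (2016) showed that curved boundaries do the same for log-concave densities. Our exponents $\gamma$ reflect these two effects. The appendix uses level sets and boundary layers, as do Kim and Samworth (2016) and Gao and Wellner (2017). Its count of ellipsoids is a version of the count of Macbeath regions in Arya et al. (2017).

Avital et al. (2026) study the TV distance between products through linear and quadratic parts. Lemma 17 needs only the elementary upper bound of this kind. The optimality condition in Lemma 13 is familiar from fair rate allocation (Mo and Walrand, 2000).

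## 9 Discussion

With nonparametric leaves, the shape of an SPN affects its sample complexity polynomially, and $\kappa_\gamma$ measures the effect. For Hölder leaves, the possible improvement over (1) is the ratio $er^{d/\beta}/\kappa_{d/\beta}(S)$, up to logarithms. For log-concave leaves, the exponent of the dimension also drops.

Three questions remain open. For log-concave leaves with $d=2$, our bounds differ by $\log^{3/2}n$. For DAGs with many more weights than leaves, $R(S,\epsilon)$ can dominate at moderate accuracy, and we have not determined when it is necessary. Finally, the lower bound for arbitrary structures uses the freedom to translate leaves. On a fixed cube, a mixture of Hölder leaves is itself a Hölder leaf, so extending Corollary 10 to all structures requires a different invariant.

## Appendix A. Omitted Proofs

We use three published facts. All constants depend only on $d$.

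**(F1) Entropy (Bronshtein, 1976).** The $2$-Lipschitz convex functions from a ball of radius $1/2$ to $[0,1]$ have a supremum-norm $\eta$-net of entropy at most $C\eta^{-d/2}$. For $d\ge2$ and $\zeta\le1$, the nonempty compact convex subsets of $[-1,1]^d$ have a Hausdorff $\zeta$-net, consisting of such sets, of entropy at most $C\zeta^{-(d-1)/2}$. For $d=1$, a grid gives $C\log(2/\zeta)$. In all dimensions, therefore, the entropy for convex sets is at most $C\zeta^{-\gamma}$.

**(F2) Self-concordant barriers (Nesterov and Nemirovskii, 1994, Chapter 2).** On the interior of every convex body $P$ there is a $C^3$ function $\Psi$ with positive definite Hessian and the following properties. Write $\|h\|_x^2=h^{\mathsf T}\nabla^2\Psi(x)h$ and $E(x,s)=\{y:\|y-x\|_x<s\}$.

- The ellipsoid $E(x,1)$ is contained in $P$.
- If $y\in E(x,s)$ and $s<1$, then $(1-s)\|h\|_x\le\|h\|_y\le\|h\|_x/(1-s)$ for all $h$.
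- For all $y\in P$, we have $\langle\nabla\Psi(x),y-x\rangle\le C$.

**(F3) Envelope (see Kim and Samworth, 2016).** Every log-concave density with mean zero and identity covariance satisfies $f(x)\le C\exp(-c|x|)$.

We also use the following bound for a convex body $P\subset[-1,1]^d$:

$$|\{x\in P:\operatorname{dist}(x,\partial P)\le v\}|\le Cv. \tag{7}$$

It follows from the coarea formula and the monotonicity of surface area for convex bodies.

### A.1 Covering Convex Functions

**Lemma 21.** *Let $P\subset[-1,1]^d$ be a convex body. For $0<v\le1$, let*
$$A_v=\{x\in P:v/2<\operatorname{dist}(x,\partial P)\le v\}.$$
*For every $\eta>0$, the convex functions $P\to[0,1]$ have an $\eta$-net in the supremum norm on $A_v$ of entropy at most $Cv^{-(d-1)/2}\eta^{-d/2}$. For $\eta\ge1$, one function suffices.*

*Proof.* Let $x_1,\dots,x_J\in A_v$ be such that the ellipsoids $E(x_j,1/8)$ are disjoint. Distance to $\partial P$ is concave and nonnegative on $E(x_j,1)$. On $E(x_j,1/8)$ it therefore lies between $7/8$ and $9/8$ of its value at $x_j$. So all these ellipsoids lie in
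$$A'=\{x\in P:v/4\le\operatorname{dist}(x,\partial P)\le2v\}.$$

By (F2), the integral of $\sqrt{\det\nabla^2\Psi}$ over each ellipsoid is at least $c$, and $|\nabla\Psi|\le C/v$ on $A'$. The map $\nabla\Psi$ is injective. Cauchy–Schwarz, a change of variables and (7) give
$$cJ\le\int_{A'}\sqrt{\det\nabla^2\Psi}\le\sqrt{|A'|\,|\nabla\Psi(A')|}\le Cv^{-(d-1)/2}.$$

Take a maximal such family. For any $x\in A_v$, the ellipsoid $E(x,1/8)$ meets some $E(x_j,1/8)$. Comparing norms through a common point gives
$$\|x-x_j\|_{x_j}\le\tfrac18+\left(\tfrac87\right)^2\tfrac18<\tfrac12.$$
Thus the ellipsoids $E(x_j,1/2)$ cover $A_v$.

Map $E(x_j,1)$ affinely to the unit ball. A convex function with values in $[0,1]$ is then $2$-Lipschitz on the ball of radius $1/2$. Apply (F1) on each of the $J$ pieces. ∎

**Lemma 22.** *Let $0<\lambda\le1$ and $0<\delta\le1/\lambda$. There is a family of pairs $(P,\hat V)$, of entropy at most*
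$$C\Lambda^{3/2}\lambda^{-\gamma}\delta^{-d/2}+C(\delta\lambda)^{-\gamma},$$
*with the following property. For every compact convex $\Omega\subset[-1,1]^d$ and every convex $V:\Omega\to[0,1]$, some pair has $P\subset\Omega$ and a partition $P=P'\cup P''$ such that*
$$|\Omega\setminus P|+\int_{P'}|V-\hat V|\le C\delta\lambda,\qquad\int_{P''}|V-\hat V|^2\le C\delta^2\lambda.$$

*Proof. The domain.* If $|\Omega|=0$, use $P=\emptyset$. Otherwise let $\zeta=\delta\lambda$, and choose $\Omega'$ within Hausdorff distance $\zeta$ of $\Omega$ from the net in (F1). Let $P=\{x:x+\zeta\mathbb B\subset\Omega'\}$, where $\mathbb B$ is the closed unit ball.

For compact convex sets, $X+\zeta\mathbb B\subset Y+\zeta\mathbb B$ implies $X\subset Y$. Hence $P\subset\Omega$, and $P$ contains every $x$ with $x+2\zeta\mathbb B\subset\Omega$. By (7), $|\Omega\setminus P|\le C\zeta$. If $|P|=0$, replace $P$ by the empty set and stop.

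*The function.* The layers $A_v$ for $v=1,\frac12,\frac14,\dots$ partition the interior of $P$, and $|A_v|\le Cv$. Apply Lemma 21 on $A_v$ with accuracy $\eta_v$, chosen as follows.

If $d=1$, take $P''=P$ and $\eta_v=\delta\sqrt\lambda\,v^{-1/4}$. Then $\sum_vv\eta_v^2\le C\delta^2\lambda$ and $\sum_v\eta_v^{-1/2}\le C\lambda^{-1/4}\delta^{-1/2}$.

If $d\ge2$, let $P''$ be the union of the layers with $v\ge\lambda$, and let $P'=P\setminus P''$. The table gives $\eta_v$, the error on a layer, and the entropy bound $v^{-(d-1)/2}\eta_v^{-d/2}$ in units of $\lambda^{-\gamma}\delta^{-d/2}$.

| Layers | $\eta_v$ | Error | Entropy |
|---|---|---|---|
| $v<\lambda$ | $\delta(\lambda/v)^{1-1/(2d)}$ | $v\eta_v=\delta\lambda(v/\lambda)^{1/(2d)}$ | $(v/\lambda)^{1/4}$ |
| $v\ge\lambda$, $d\ge3$ | $\delta(\lambda/v)^{3/5}$ | $v\eta_v^2=\delta^2\lambda(\lambda/v)^{1/5}$ | $(\lambda/v)^{d/5-1/2}$ |
| $v\ge\lambda$, $d=2$ | $\delta\sqrt{\lambda/(v\Lambda)}$ | $v\eta_v^2=\delta^2\lambda/\Lambda$ | $\Lambda^{1/2}$ |

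The first two rows give convergent geometric series. The third row covers at most $\Lambda$ layers. In every case only finitely many layers have $\eta_v<1$, so the family is finite. ∎

### A.2 Proof of Lemma 20

*Normalization.* The decoder receives $\tau=d+1$ points $X_0,\dots,X_d$. Let $M$ be the affine map sending the origin and the standard basis vectors to these points. If $M$ is singular, the decoder returns an arbitrary density.

We claim that, with probability at least $1/2$, the density $|\det M|\,f\circ M$ belongs to
$$\mathcal L_0=\{f\in\mathcal L:f(x)\le B\exp(-b|x|)\text{ for all }x\},$$
for suitable constants $B,b>0$. This density is unchanged when $f$ and the sample are moved by the same invertible affine map. We may therefore assume that $f$ has mean zero and identity covariance.

By (F3), $f$ has exponential tails and gives mass at most $Cw$ to every slab of width $w$. So, with probability at least $1/2$, all the points have norm at most $C$, and each of $X_1,\dots,X_d$ is at distance at least $c$ from the affine hull of its predecessors. On this event $M$ and $M^{-1}$ have bounded coefficients, and the claim follows from (F3).

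TV and Hellinger distances are affine invariant. It thus suffices to construct one list that works for all $f\in\mathcal L_0$, which the decoder then pushes forward by $M$. We may assume $\epsilon\le c$.

*Encoding.* Take the upper semicontinuous version of $f\in\mathcal L_0$, and put $V=\log(B/f)$. For integers $\ell\ge1$, the set $\Omega_\ell=\{V\le\ell\}$ is compact, convex and contained in the ball of radius $\ell/b$. Put $\Omega_0=\emptyset$.

Let $\delta_\ell=\epsilon\exp((\ell-1)/4)$, and let $\ell^*$ be the largest $\ell$ with $\delta_\ell\lambda\le1$. For each $\ell\le\ell^*$, apply Lemma 22 with parameter $\delta_\ell$ to $V/\ell$ on $\Omega_\ell$, after scaling space by $b/\ell$. Undoing both scalings gives a set $P_\ell=P'_\ell\cup P''_\ell\subset\Omega_\ell$ and a function $\hat V_\ell$. The error bounds are multiplied by at most $C\ell^{d+2}$.

Clip $\hat V_\ell$ to $[\ell-1,\ell]$. This does not increase its error on $\Omega_\ell\setminus\Omega_{\ell-1}$.

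*Decoding.* Set $g(x)=B\exp(-\hat V_\ell(x))$ for the least $\ell\le\ell^*$ with $x\in P_\ell$. Set $g(x)=0$ if there is no such $\ell$. Since $0<\gamma\le d/2$, the set of possible functions $g$ has entropy at most
$$C\sum_{\ell\ge1}\Big(\Lambda^{3/2}\lambda^{-\gamma}\delta_\ell^{-d/2}+(\delta_\ell\lambda)^{-\gamma}\Big)\le C\Lambda^{3/2}\lambda^{-\gamma}\epsilon^{-d/2}.$$
The list consists of the densities $g/\int g$, over those $g$ with positive integral.

*Error.* Let $x\in\Omega_\ell\setminus\Omega_{\ell-1}$ with $\ell\le\ell^*$. This point lies in no $P_j$ with $j<\ell$, so $f(x)$ and $g(x)$ are both at most $B\exp(1-\ell)$. If also $x\in P_\ell$, then at $x$ we have
$$|f-g|\le C\exp(-\ell)\,|V-\hat V_\ell|,\qquad(\sqrt f-\sqrt g)^2\le C\exp(-\ell)\,|V-\hat V_\ell|^2.$$

Outside $\Omega_{\ell^*}$, we have $g=0$ and $f(x)\le B\exp(-\ell^*/2-b|x|/2)$. The mass of $f$ there is at most $C\exp(-\ell^*/2)\le C\epsilon\lambda$, because $\delta_{\ell^*+1}\lambda>1$.

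Let $A=\bigcup_{\ell\le\ell^*}(P''_\ell\setminus\Omega_{\ell-1})$. Summing over the levels gives
$$\int_{A^c}|f-g|\le C\epsilon\lambda+C\sum_\ell\ell^{d+2}\exp(-\ell)\,\delta_\ell\lambda\le C\epsilon\lambda$$
and
$$\int_A(\sqrt f-\sqrt g)^2\le C\sum_\ell\ell^{d+2}\exp(-\ell)\,\delta_\ell^2\lambda\le C\epsilon^2\lambda.$$

Hence $h=f\mathbf 1_A+g\mathbf 1_{A^c}$ satisfies $\|f-h\|_1\le C\epsilon\lambda$ and $\|\sqrt h-\sqrt g\|_2\le C\epsilon\sqrt\lambda$. For $\epsilon\le c$, both $h$ and $g$ have integral at least $1/2$.

In any normed space, nonzero vectors satisfy
$$\left\|\frac y{\|y\|}-\frac z{\|z\|}\right\|\le\frac{2\|y-z\|}{\|y\|}.$$
Apply this to $f$ and $h$ in $L^1$, and to $\sqrt h$ and $\sqrt g$ in $L^2$. With $\tilde f=h/\int h$, it shows that $g/\int g$ is $(\lambda,C\epsilon)$-close to $f$. Rescaling $\epsilon$ by a constant proves the lemma. ∎
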